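\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{times}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The optimal Jackson theorem for isotropic log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
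We show that under any isotropic, log-concave probability measure in $\RR^n$, $n \geq 2$,
every $1$-Lipschitz function lies within $L^2$-distance $C / \log(2 + m / \log n)$ of a polynomial
of degree at most $m$. Over this class of measures the bound is optimal for all $m$ and $n$,
up to the universal constant $C$.
\end{abstract}

\section{Introduction}

How well can a Lipschitz function of many variables be approximated by polynomials of low degree?
Given a probability measure $\mu$ in $\RR^n$ and $f \in L^2(\mu)$, write
$$ E_m(f) = \inf_{\deg p \leq m} \| f - p \|_{L^2(\mu)}, $$
where $\deg$ is the total degree. The measure $\mu$ is {\it log-concave} if it has a density $e^{-V}$
with $V: \RR^n \to \RR \cup \{ + \infty \}$ convex. The uniform measure on a convex body is an example.
It is {\it $t$-uniformly log-concave} if $V - t|x|^2/2$ is convex, and it is {\it isotropic} if it has
mean zero and identity covariance. For $n \geq 2$ and $m \geq 0$ set
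$$ \Psi_n(m) := \sup_{\mu} \sup_f E_m(f), $$
where $\mu$ ranges over the isotropic, log-concave probability measures in $\RR^n$ and $f$ over the
$1$-Lipschitz functions.

The case $m = 0$ is the Kannan-Lov\'asz-Simonovits (KLS) problem \cite{KLS}. Indeed, let $C_P(\mu)$ be the
best constant in the Poincar\'e inequality $\var_\mu(f) \leq C_P(\mu) \int |\nabla f|^2 d \mu$.
By E. Milman's theorem \cite{milman}, $\Psi_n(0)^2$ is comparable to $\sup_\mu C_P(\mu)$.
Building on Eldan \cite{eldan}, Lee and Vempala \cite{LV} and Chen \cite{chen}, Klartag and Lehec \cite{KL}
bounded this quantity by a power of $\log n$. The dimension has since been removed, see
Bizeul, Klartag and Lehec \cite{BKL}, whose proof rests on a criterion of Song and Zhang, and also
Balasubramanian and Kasiviswanathan \cite{BaK}. Thus, for every log-concave $\mu$,
\begin{equation} C_P(\mu) \leq C \| \cov(\mu) \|_{op}. \label{eq_kls} \end{equation}

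Much less is known about the decay in $m$. On the line, the worst case is the two-sided exponential
measure, whose rate is $1 / \log m$, see Freud, Giroux and Rahman \cite{FGR} and Lubinsky \cite{lub}.
For the Gaussian measure, the Hermite expansion gives the rate $1/\sqrt{m+1}$ in every dimension.
The Gaussian rate was recently extended to all $1$-uniformly log-concave measures \cite{slc}, a result
announced by Bizeul and Klartag; see also \cite[Theorem 40]{score}. In \cite{BK}, Bizeul and Klartag show
that the rate of approximation governs the risk of polynomial regression under a log-concave design.
For the product of $n$ two-sided exponential measures, they obtain the bound $C \log \log n / \log m$
by tensorization. These high-dimensional results require either uniform convexity or a product structure.
Here we assume neither, and determine $\Psi_n(m)$ up to a universal factor:

\begin{theorem} \label{thm_main}
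For any $n \geq 2$ and $m \geq 0$,
$$ \frac{c}{\log(2 + m / \log n)} \leq \Psi_n(m) \leq \frac{C}{\log(2 + m / \log n)}, $$
where $c, C > 0$ are universal constants.
\end{theorem}

Thus degree $e^{C/\eps} \log n$ always suffices for accuracy $\eps \in (0,1)$. In the worst case, passing from
the line to $\RR^n$ multiplies the required degree by a factor of order $\log n$.
The upper bound is deduced from the following inequality, which involves only the $L^2$-norm of the gradient.

\begin{theorem} \label{thm_sob}
Let $\mu$ be an isotropic, log-concave probability measure in $\RR^n$, $n \geq 2$.
Then for any bounded, locally-Lipschitz function $f$ and any $m \geq 0$,
$$ E_m(f) \leq \frac{C}{\log(2 + m / \log n)} \| \nabla f \|_{L^2(\mu)} + e^{-\sqrt{m}} \| f \|_{\infty}. $$
\end{theorem}

Two consequences are immediate. Let $\mu$ be as above and put $\delta = 1 / \log(2 + m / \log n)$.
First, if a probability measure $\mu'$ has the same moments as $\mu$ up to order $m$, then
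$$ W_1(\mu', \mu) \leq C \delta \, \| d\mu' / d \mu - 1 \|_{L^2(\mu)}, $$
where $W_1$ is the Kantorovich distance. Second, if $F \subseteq \RR^n$ is closed and $F_\delta$ is its
$\delta$-neighborhood, then Theorem \ref{thm_sob} applied to $(1 - \dist(\cdot,F)/\delta)_+$ gives
$E_m(1_F) \leq C \sqrt{\mu(F_\delta \setminus F)} + e^{-\sqrt{m}}$.

We use (\ref{eq_kls}) as an input. Our starting point is Proposition 2.1 of \cite{KL}, according to which
the adjoint heat flow cannot destroy the low frequencies of a function. A stronger operator inequality
is suggested in \cite[Remark 3.3]{KL}. It is false (Remark \ref{rem_false}), but a substitute for the
$H^{-1}$-norm holds, and it reduces our problem to very smooth functions. The main new
ingredient is a structure theorem: the heavy tails of a log-concave measure, and of most of its stochastic
localizations, are governed by a single convex set of small Gaussian width. We derive it from the covariance
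bound in \cite[Lemma 5.2]{KL}.

\medskip We write $c, C, C_1$ etc.\ for positive universal constants, which need not be the same at each
occurrence. The Euclidean unit ball is $B^n$, and $|\cdot|$ is the Euclidean norm of a vector or of a tensor.
We abbreviate the $L^r$-norm to $\| \cdot \|_r$ when the measure is clear.

\section{The heat flow and the main steps}

Let $\mu$ be a log-concave probability measure in $\RR^n$, let $X$ have law $\mu$, and let $G$ be an independent
standard Gaussian vector. Write $\gamma_s$ for the density of $\sqrt{s} G$, and $\mu_s = e^{-V_s}dy$ for the
law of $X + \sqrt{s} G$, which is log-concave. As in \cite{KP, KL}, set
$$ P_s g = g * \gamma_s, \qquad Q_s h(y) = \EE [ h(X) \, | \, X + \sqrt{s} G = y ]. $$
The operators $P_s: L^r(\mu_s) \to L^r(\mu)$ and $Q_s: L^r(\mu) \to L^r(\mu_s)$ are contractions,
and they are adjoint to each other. Applying $Q_r$ and then the operator $Q_s$ of the measure $\mu_r$ yields $Q_{r+s}$.
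The conditional law above is $(1/s)$-uniformly log-concave. Writing $\cov_y$ for the conditional covariance,
we have $\nabla Q_s h(y) = \cov_y(h(X),X)/s$, and hence
\begin{equation} \label{eq_grad}
\nabla^2 V_s(y) = \frac{\id}{s} - \frac{\cov_y(X)}{s^2}, \qquad
|\nabla Q_s h|^2 \leq \min \Big\{ \frac{Q_s(h^2)}{s}, \, Q_s(|\nabla h|^2) \Big\}.
\end{equation}
Let $L_s = \Delta - \nabla V_s \cdot \nabla$, let $h \not\equiv 0$ be bounded, and put $h_s = Q_s h$.
For $s > 0$ all derivatives of $h_s$ are bounded. By the computation of Klartag and Putterman
\cite[Section 2]{KP} and the Bochner formula,
\begin{equation} \label{eq_kp}
\frac{d}{ds} \| h_s \|_2^2 = -\| \nabla h_s \|_2^2, \qquad
\frac{d}{ds} \| \nabla h_s \|_2^2 = -\| L_s h_s \|_2^2 - \int \langle \nabla^2 V_s \nabla h_s, \nabla h_s \rangle d \mu_s,
\end{equation}
with norms in $L^2(\mu_s)$. Since $\| \nabla h_s \|_2^2 \leq \| h_s \|_2 \| L_s h_s \|_2$, the Rayleigh quotient
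$\cR(s) = \| \nabla h_s \|_2^2 / \| h_s \|_2^2$ satisfies
\begin{equation} \label{eq_ray}
\cR(s) = -\frac{d}{ds} \log \| h_s \|_2^2, \qquad
\cR'(s) \leq - \frac{1}{\| h_s \|_2^2} \int \langle \nabla^2 V_s \nabla h_s, \nabla h_s \rangle d \mu_s \leq 0.
\end{equation}
The norm inequalities for $Q_s$ below are proven for bounded functions, and they extend by density.

We record three further tools. H\"older's inequality gives, for $r > 1$,
\begin{equation} \label{eq_harnack}
|P_s g(y + z)| \leq \exp \Big( \frac{|z|^2}{2 s (r-1)} \Big) \big( P_s |g|^r (y) \big)^{1/r}.
\end{equation}
By Nazarov, Sodin and Volberg \cite{NSV}, a polynomial $p$ of degree at most $l$, where $l \geq 1$, satisfies
\begin{equation} \label{eq_remez}
\| p \|_{L^{16}(\mu)} \leq C^l \cdot \mathrm{median}_\mu |p| \leq 2 C^l \| p \|_{L^1(\mu)}.
\end{equation}
Finally, if $\mu$ is isotropic, then for $l \geq 1$,
\begin{equation} \label{eq_taylor}
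E_{l}(P_s g) \leq ( C l / s )^{l/2} \| g \|_{L^2(\mu_s)}.
\end{equation}
Indeed, choose a polynomial $p$ with $\deg p < l$ such that all derivatives of $P_s g - p$ of order less than $l$
have $\mu$-mean zero. Apply (\ref{eq_kls}) $l$ times, and use the bound
$|\nabla^l P_s g|^2 \leq l! s^{-l} P_s (g^2)$, which is Bessel's inequality for the Hermite polynomials.

\medskip Our first proposition replaces $f$ by a function in the range of $P_s$. It does not require isotropicity.

\begin{proposition} \label{prop_heat}
Let $\mu$ be log-concave, let $f$ be bounded and locally-Lipschitz, and let $\eps > 0$ and $s \geq \eps^2$.
Then there exists $g$ with
$$ \| f - P_s g \|_{L^2(\mu)} \leq \eps \| \nabla f \|_{L^2(\mu)} \qquad \text{and} \qquad
\| g \|_\infty \leq e^{10 s / \eps^2} \| f \|_\infty. $$
\end{proposition}

The best that (\ref{eq_taylor}) can gain is a factor $e^{-cs}$, so it compensates for the size of $g$ only
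when $\eps$ is a large constant. In order to go further we must understand the tails of $\mu$.

From now on, except in Section \ref{sec_heat}, the measure $\mu$ is isotropic. Fix an integer $\ell \geq \log n$ and an
integer $J$, which plays the role of $1/\eps$ and is always assumed to exceed a large universal constant. Set
\begin{equation} \label{eq_param}
b = J^2, \qquad s_0 = b^{22} \ell, \qquad S = J s_0, \qquad R = J^2 s_0, \qquad k = J^3 s_0.
\end{equation}
Note that $k = JR = R^2 / S$ and $Jk = bR = b^2 s_0$. Write $\nu = \mu_{s_0}$ and $V = V_{s_0}$.
With $\EE_y$ the conditional expectation given $X + \sqrt{s_0} G = y$, define
$$ \Lambda_y(u) = \log \EE_y \exp \langle u, X - \EE_y X \rangle \geq 0. $$
The following is the structure theorem mentioned in the introduction.

\begin{proposition} \label{prop_struct}
There exist a compact, convex set $T = -T \subseteq B^n$ and a Borel set $\cG \subseteq \RR^n$ with $\nu(\cG) \geq 0.85$,
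such that the seminorm $\| u \|_* = \sup_{z \in T} \langle u, z \rangle$ has the following properties:
\begin{enumerate}
\item[(i)] $\EE \| G \|_* \leq b^{-7} \sqrt{s_0}$ and $\EE \| X \|_* \leq b^{-7} s_0$.
\item[(ii)] $\Lambda_y(u) \leq b^2$ for all $y \in \cG$ and all
$u \in U := \{ u \, ; \, |u| \leq b/10, \ \| u \|_* \leq b^{-6} \}$.
\end{enumerate}
\end{proposition}

For a product of exponential measures, one should think of $T$ as the unit ball of $\ell_1^n$.
It is essential that $T$ does not depend on $y$. Define
$$ \| x \|_\# = \sup \{ \langle x, z \rangle \, ; \, z \in B^n \cap b^7 T \}, \qquad K = \{ x \, ; \, \| x \|_\# \leq R \}. $$
The seminorm $\| \cdot \|_\#$ is $1$-Lipschitz and is at most $b^7 \| \cdot \|_*$. Therefore
\begin{equation} \label{eq_sharp}
\EE \| G \|_\# \leq \sqrt{s_0}, \qquad \EE \| X \|_\# \leq s_0.
\end{equation}
On the set $K$ we can approximate at the Gaussian rate:

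\begin{proposition} \label{prop_local}
Set $\alpha = e^{160}$. For any $g$ with $\| g \|_\infty \leq 1$ there is a polynomial $p$ with $\deg p \leq 28 k$ such that
$$ \| (P_{s_0 + \alpha S} \, g - p) 1_K \|_{L^2(\mu)} \leq e^{-k} \qquad \text{and} \qquad \| p \|_{L^4(\mu)} \leq e^{Ck}. $$
\end{proposition}

Outside $K$ this polynomial may be huge. We suppress it with a second polynomial, and this is
the step that makes the degree exponential in $J$.

\begin{proposition} \label{prop_cut}
For any $C_1 \geq 1$ there exists $C_2$, depending only on $C_1$, with the following property.
If $J \geq C_2$, then there are a polynomial $q$ with $\deg q \leq e^{C_2 J} k$ and a measurable function
$\psi: \RR^n \to [-2,2]$ vanishing outside $K$, such that
$$ \| q - \psi \|_{L^4(\mu)} \leq e^{-C_1 k} \qquad \text{and} \qquad \| 1 - \psi \|_{L^2(\mu)} \leq e^{-cR}. $$
\end{proposition}

The four propositions are proven, in this order, in Sections \ref{sec_heat}--\ref{sec_cut}.
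In Section \ref{sec_proof} we check that the product $pq$ approximates $f$, and we prove the lower bound.

\section{Low frequencies under the heat flow} \label{sec_heat}

In this section $\mu$ is any log-concave probability measure. For $h \in L^2(\mu)$ of mean zero, let
$\| h \|_{H^{-1}(\mu)}$ be the supremum of $\int h f d\mu$ over all bounded, locally-Lipschitz $f$ with
$\| \nabla f \|_2 \leq 1$. It is at most $\sqrt{C_P(\mu)} \| h \|_2$.
The next lemma is an analogue of \cite[Lemma 3.1]{KL} with one derivative fewer.

\begin{lemma} \label{lem_neg}
For any non-zero $h \in L^2(\mu)$ of mean zero and any $s > 0$,
$$ \| Q_s h \|_{H^{-1}(\mu_s)}^2 \geq \| h \|_{H^{-1}(\mu)}^2 \exp \big( - s \| h \|_2^2 / \| h \|_{H^{-1}(\mu)}^2 \big). $$
\end{lemma}

\begin{proof}
Set $M(s) = \| h_s \|^2_{H^{-1}(\mu_s)}$ and $N(s) = \| h_s \|_2^2$. Let $f$ be bounded and locally-Lipschitz, and put $f_r = Q_r f$.
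By (\ref{eq_kp}) and the Cauchy-Schwarz inequality,
\begin{align*}
\int h f d \mu & = \int h_s f_s \, d \mu_s - \int_0^s \int h_r L_r f_r \, d \mu_r \, dr \\
& \leq \Big( M(s) + \int_0^s N(r) dr \Big)^{1/2} \Big( \| \nabla f_s \|_2^2 + \int_0^s \| L_r f_r \|_2^2 \, dr \Big)^{1/2}.
\end{align*}
The last factor is at most $\| \nabla f \|_2$, by (\ref{eq_kp}) and (\ref{eq_grad}).
Hence $M(0) \leq M(s) + \int_0^s N$. The same applies starting from any $\mu_r$, so $M(s) + \int_0^s N$ is non-decreasing.
That is, $dM \geq -N ds$ in the sense of measures. Testing $h_s$ against itself gives $N \leq M \cR$, and so
$$ d (M/N) \geq ( -1 + M \cR / N ) \, ds \geq 0. $$
As $N$ is continuous at zero and $M(0^+) \geq M(0)$, we get $N \leq M \cdot N(0) / M(0)$.
Thus $dM \geq -(N(0)/M(0)) M ds$, and the lemma follows.
\end{proof}

We also need hypercontractivity (compare Kook and Vempala \cite{KV}).
If $\pi$ is $(1/\sigma)$-uniformly log-concave, then
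\begin{equation} \label{eq_hyper}
\| Q_\sigma h \|_{L^3(\pi_\sigma)} \leq \| h \|_{L^2(\pi)}.
\end{equation}
This follows from Gross's argument. We may assume that $h$ lies between two positive constants.
For fixed $r > 1$ put $I = \int h_s^{r-2} |\nabla h_s|^2 d \pi_s$.
The $s$-derivative of $\int h_s^r d \pi_s$ is $-r(r-1) I/2$, and the logarithmic Sobolev inequality for
$\pi_s$ gives $\mathrm{Ent}(h_s^r) \leq (\sigma + s) r^2 I / 2$. Therefore $\| h_s \|_{r(s)}$ is non-increasing
for $r(s) = 2 + s / \sigma$.

\begin{proof}[Proof of Proposition \ref{prop_heat}]
Assume that $\| f \|_\infty = 1$. Let $\pi$ be $1/(2s)$-uniformly log-concave, let $h$ be bounded, and set $\bar h = h - \int h d \pi$.
We claim that
\begin{equation} \label{eq_cond}
\int h f d \pi \leq \eps \| \nabla f \|_{L^2(\pi)} \| h \|_{L^2(\pi)} + e^{10 s / \eps^2} \| Q_{2s} h \|_{L^1(\pi_{2s})},
\end{equation}
where $Q_{2s}$ is associated with $\pi$. Note that $|\int h d \pi| \leq \| Q_{2s} h \|_1$.
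This proves the claim when $\| \bar h \|_{H^{-1}(\pi)} \leq \eps \| \bar h \|_2$.
Otherwise, Lemma \ref{lem_neg} and the bound $C_P(\pi_{2s}) \leq 4s$ give
$$ \| Q_{2s} \bar h \|_2 \geq \delta \| \bar h \|_2, \qquad \text{where} \quad \delta = \eps e^{-s/\eps^2} / \sqrt{4s}. $$
By H\"older's inequality and (\ref{eq_hyper}), $\| Q_{2s} \bar h \|_2 \leq \| Q_{2s} \bar h \|_1^{1/4} \| \bar h \|_2^{3/4}$.
Hence $\| \bar h \|_2 \leq 2 \delta^{-4} \| Q_{2s} h \|_1$, and
$\int h f d\pi \leq (1 + 2 \delta^{-4}) \| Q_{2s} h \|_1$. Since $s \geq \eps^2$, this implies (\ref{eq_cond}).

Let $Y'$ and $Y''$ be obtained by adding to $X$ two independent Gaussian vectors of covariance $2s \cdot \id$.
The law of $X$ given $(Y',Y'')$ depends only on $(Y' + Y'')/2$, an observation of $X$ with noise of covariance $s \cdot \id$.
Apply (\ref{eq_cond}) to the law of $X$ given $Y'$, and take expectations:
$$ \int h f d \mu \leq \eps \| \nabla f \|_{L^2(\mu)} \| h \|_{L^2(\mu)} + e^{10 s/\eps^2} \| Q_s h \|_{L^1(\mu_s)}. $$
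We may assume that $\| \nabla f \|_2 < \infty$. The right-hand side is then the support function of the weakly compact, convex set
$\{ w + P_s g \, ; \, \| w \|_2 \leq \eps \| \nabla f \|_2, \ \| g \|_\infty \leq e^{10 s/\eps^2} \} \subseteq L^2(\mu)$.
By the Hahn-Banach theorem, $f$ belongs to this set.
\end{proof}

In Section \ref{sec_cut} we shall need one function that lies in the range of $P_s$ for arbitrarily large $s$.
It replaces the entire functions of small exponential type that are used on the line.

\begin{lemma} \label{lem_band}
Let $\lambda, r > 0$ satisfy $\lambda r \geq 1$, and let $\| g \|_{L^2(\mu_r)} \leq 1$. Then there exists $F$ with
$\| F - P_r g \|_{L^2(\mu)} \leq e^{-\lambda r}$ such that for every $s \in \{ r, 2r, 4r, \ldots \}$,
$$ F = P_s g_s \qquad \text{for some } g_s \text{ with } \| g_s \|_{L^2(\mu_s)} \leq e^{10 \lambda s}. $$
\end{lemma}

\begin{proof}
Set $r_i = 2^i r$. By weak compactness it suffices to treat $r_0, \ldots, r_I$ for a finite $I$.
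The support function of an intersection of closed convex sets containing zero is the closure of the infimal
convolution of their support functions. Hence, by the Hahn-Banach theorem, it suffices to show that
whenever $h = \sum_{i=0}^I h^{(i)}$,
$$ \| Q_r h \|_2 \leq e^{-\lambda r} \| h \|_2 + \sum_{i=0}^I e^{10 \lambda r_i} \| Q_{r_i} h^{(i)} \|_2. $$
Suppose that this fails, and normalize so that $\| Q_r h \|_2 = 1$. Then $\| h \|_2 \leq e^{\lambda r}$ and
$\| Q_{r_i} h^{(i)} \|_2 \leq e^{-10 \lambda r_i}$.
Put $v_i = Q_{r_i} \sum_{j \geq i} h^{(j)}$ and $\eta_i = e^{-5 \lambda r_i} \leq e^{-5 \cdot 2^i}$.
We show by induction on $i \leq I+1$ that
\begin{equation} \label{eq_cone}
\| v_i \|_2 \geq e^{-3 \lambda r_i}, \qquad
\rho_i := \frac{\| \nabla v_i \|_2}{\sqrt{\lambda} \, \| v_i \|_2} \leq \sqrt{2} + 4 \sum_{j < i} \eta_j \leq 2.
\end{equation}
This is a contradiction, since $v_{I+1} = 0$. The case $i = 0$ follows from (\ref{eq_ray}).

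For the induction step, let $v$ be the result of running the flow on $v_i$ from time $r_i$ to time $2 r_i$.
By (\ref{eq_ray}), $\| v \|_2 \geq e^{-2 \lambda r_i} \| v_i \|_2 \geq \eta_i$ and
$\| \nabla v \|_2 \leq \rho_i \sqrt{\lambda} \| v \|_2$.
We have $v_{i+1} = v - w$ with $w = Q_{2 r_i} h^{(i)}$. Here $\| w \|_2 \leq \eta_i^2 \leq \eta_i \| v \|_2$, and by (\ref{eq_grad}),
$\| \nabla w \|_2 \leq \eta_i^2 / \sqrt{r_i} \leq \eta_i \sqrt{\lambda} \| v \|_2$.
Therefore $\| v_{i+1} \|_2 \geq \eta_i / 2 \geq e^{-3 \lambda r_{i+1}}$ and
$\rho_{i+1} \leq (\rho_i + \eta_i)/(1 - \eta_i) \leq \rho_i + 4 \eta_i$, which proves (\ref{eq_cone}).
\end{proof}

\begin{remark} \label{rem_false}
Let $L$ be the Laplace operator associated with $\mu$. The inequality $P_s Q_s \geq e^{sL}$, left open in
\cite[Remark 3.3]{KL}, fails on the line for every $s > 0$. Let $\mu$ have density proportional to $e^{-x^2/2 - w(x)}$,
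where $w \not\equiv 0$ is smooth and compactly supported with $|w''| \leq 1/2$.
The spectrum of $L$ is discrete. Let $L \vphi = -\lambda \vphi$ with $\lambda > 0$ and $\| \vphi \|_2 = 1$.
The inequality would give $|\int h \vphi \, d \mu| \leq e^{s \lambda/2} \| Q_s h \|_2$ for all $h$.
Then $\vphi = P_s g$ for some $g \in L^2(\mu_s)$, so $\vphi$ is real-analytic. The equation
$\vphi'' - x \vphi' = -\lambda \vphi$ holds for large $x$, hence everywhere. Thus $w' \vphi' \equiv 0$, and
$\vphi$ is constant, a contradiction.
\end{remark}

\section{The directions of heavy tails} \label{sec_struct}

In this section we prove Proposition \ref{prop_struct} and draw two conclusions from it.
We use Eldan's stochastic localization. Let $\mu_{t, \theta}$ be the probability measure proportional to
$e^{\langle \theta, x \rangle - t |x|^2/2} d\mu(x)$, with barycenter $a(t,\theta)$ and covariance $A(t,\theta) \leq \id / t$.
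It is the law of $X$ given $\theta_t = \theta$, where $\theta_t = tX + W_t$ and $(W_t)$ is an independent
Brownian motion. By \cite[Lemma 5.2]{KL},
\begin{equation} \label{eq_cov}
\PP ( \| A(t, \theta_t) \|_{op} \geq 2 ) \leq e^{-c/t} \qquad \text{for } 0 < t \leq c / \log n.
\end{equation}
The range stated there involves a parameter $\kappa_n$, which is bounded thanks to (\ref{eq_kls}).

We use two standard consequences of (\ref{eq_kls}), see e.g.\ \cite{milman}. If $\pi$ is log-concave and
$\cov(\pi) \leq 2 \cdot \id$, then for $r \geq 2$, locally-Lipschitz $F$ and measurable $H$,
\begin{equation} \label{eq_lq}
\Big\| F - \int F d\pi \Big\|_{L^r(\pi)} \leq C r \| \nabla F \|_{L^r(\pi)}, \qquad
W_1 \big( \pi( \cdot \, | H), \pi \big) \leq C \log \frac{e}{\pi(H)}.
\end{equation}
For the standard Gaussian measure the first inequality holds with $C \sqrt{r}$, see \cite{pisier}.

Set
$$ t = 1/s_0, \qquad \tau = 1/(b^5 \ell), \qquad \beta = 2 b^7 \ell = 2b^2 / \tau. $$
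Call a unit vector $v$ {\it heavy} for $\theta$ if $\| A(t, \theta) \|_{op} \leq 2$ and
$$ \mu_{t, \theta} \{ x \, ; \, \langle v, x - a(t,\theta) \rangle > 5b \} > e^{-b^2}. $$
A {\it selection} is a random pair $(\theta, v)$ such that $v$ is almost surely heavy for $\theta$, and the law
of $\theta$ is at most ten times the law of $\theta_t$. The next lemma says that the direction of a selection
cannot be spread out. The idea is that a tilt in a spread-out direction would be hidden by the
noise accumulated between times $t$ and $t + \tau$, whereas a tilt in a heavy direction creates a large variance.

\begin{lemma} \label{lem_sel}
If $(\theta, v)$ is a selection and $v'$ is an independent copy of $v$, then
$\EE \langle v, v' \rangle^{\beta} \geq b^{-5 \beta}$.
\end{lemma}

\begin{proof}
Define $F(\xi) = \min \{ 1, (\| A(t + \tau, \xi) \|_{op} - 2)_+ \}$.
The derivatives of $A$ in $\xi$ are third centered moments of a log-concave measure, which are bounded
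by $C \| A \|_{op}^{3/2}$ on unit vectors. Hence $F$ is $C$-Lipschitz. Put
$$ \Phi(\theta, w) = \int F(\theta + \tau x + w) \, d \mu_{t, \theta}(x), \qquad \bar \Phi(w) = \EE \Phi(\theta_t, w). $$
By (\ref{eq_cov}) we have $\EE \bar \Phi(\sqrt{\tau} G) = \EE F(\theta_{t + \tau}) \leq e^{-c/\tau}$.
Below, $G$ is independent of $(\theta,v)$.

\smallskip {\it Step 1.} We show that for some $r \in [0,b]$,
\begin{equation} \label{eq_low}
\EE \Phi(\theta, rv + \sqrt{\tau} G) \geq c / b.
\end{equation}
Condition on $(\theta, v)$, and let $H$ be the half-space in the definition of heaviness.
Let $\xi = \theta + \tau Z + \sqrt{\tau} G$, where $Z$ has law $\mu_{t, \theta}$ and is independent of $G$.
The ratio $\mu_{t + \tau, \xi}(H) / \mu_{t, \theta}(H)$ is the density of the law of $\xi$ given $\{Z \in H\}$
with respect to the law of $\xi$. The total variation distance between these two laws is at most
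$$ \sqrt{\tau} \, W_1 \big( \mu_{t,\theta}( \cdot \, | H), \mu_{t, \theta} \big) \leq C \sqrt{\tau} b^2 \leq C / \sqrt{b}, $$
by (\ref{eq_lq}). Moreover, $\langle v, a(t + \tau, \xi) - a(t, \theta) \rangle$ has mean zero and variance at most $2$.
So with probability at least $1/2$, the ratio is at least $1/2$ and this inner product is at most $b$. In that event,
$$ \mu_{t + \tau, \xi} \{ x \, ; \, \langle v, x - a(t + \tau, \xi) \rangle > 4b \} \geq e^{-b^2}/2. $$
If we had $\| A(t + \tau, \xi + rv) \|_{op} \leq 3$ for all $r \in [0,b]$, then Chernoff's bound would make the
left-hand side at most $e^{-4b^2 + 3b^2/2}$. Hence $F(\xi + rv) = 1$ for some $r \in [0,b]$, and
$\int_0^b F(\xi + rv) dr \geq c$ by the Lipschitz property. Taking expectations yields (\ref{eq_low}).

\smallskip {\it Step 2.} We show that $\Phi$ may be replaced by $\bar \Phi$.
Differentiating the measure $\mu_{t,\theta}$ in $\theta$ produces the covariance of $F(\theta + \tau x + w)$ with $x$.
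By (\ref{eq_kls}) we thus have $|\nabla_\theta \Phi| \leq C (1 + \tau \| A(t, \theta) \|_{op})$.
By (\ref{eq_cov}), the $L^\beta$-norm of $\tau \| A(t, \theta_t) \|_{op}$ is at most
$2 \tau + (\tau / t) e^{-c/(t \beta)} \leq C$, since $\tau / t = b^{17}$ and $t \beta = 2 b^{-15}$.
Apply the $L^\beta$-Poincar\'e inequality, first in $W_t$ and then in $X$. For every fixed $w$ we obtain
$$ \| \Phi(\theta_t, w) - \bar \Phi(w) \|_{\beta} \leq C (\sqrt{t \beta} + t \beta) \leq C b^{-7}. $$
Shifting $\sqrt{\tau} G$ by $rv$ amounts to inserting the density
$\exp( r \langle v, G \rangle / \sqrt{\tau} - r^2 / (2\tau))$, whose $L^{\beta/(\beta-1)}$-norm equals
$\exp(r^2 / (2 \tau (\beta - 1))) \leq e$. By H\"older's inequality and the bound on the law of $\theta$,
\begin{equation} \label{eq_dec}
\big| \EE \Phi(\theta, rv + \sqrt{\tau} G) - \EE \bar \Phi(rv + \sqrt{\tau} G) \big| \leq C b^{-7}.
\end{equation}

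\smallskip {\it Step 3.} Suppose that the lemma fails. Then $\PP(|\langle v, v' \rangle| \geq e b^{-5}) \leq e^{-\beta}$.
The relative entropy of $rv + \sqrt{\tau} G$ with respect to $\sqrt{\tau} G$ is at most the logarithm of the
second moment of the relative density, namely
$$ \log \EE e^{r^2 \langle v, v' \rangle / \tau} \leq \log \big( e^{e b^{-3} / \tau} + 1 \big) \leq C b^{-3} / \tau. $$
The function $\bar \Phi$ is $C$-Lipschitz, so the Gaussian transport-entropy inequality gives
$$ \EE \bar \Phi(rv + \sqrt{\tau} G) \leq e^{-c/\tau} + C b^{-3/2}. $$
For large $b$ this contradicts (\ref{eq_low}) and (\ref{eq_dec}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_struct}]
If there are no selections, set $\| \cdot \|_* = 0$. Otherwise the tensors $\EE v^{\otimes \beta}$, over all selections,
form a convex set. Let $M$ be the point of minimal Euclidean norm in its closure. By compactness,
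$M = \int z^{\otimes \beta} d \sigma(z)$ for a probability measure $\sigma$ on the unit sphere. Recall that $\beta$ is even, and define
$$ \| u \|_* = \Big( \int \langle u, z \rangle^\beta d \sigma(z) \Big)^{1/\beta} \leq |u|. $$
This is the support function of a compact, convex set $T = -T \subseteq B^n$. One-dimensional moment bounds give
$\EE \| G \|_* \leq \sqrt{\beta}$ and $\EE \| X \|_* \leq C \beta$, and (i) follows.
By the minimality of $M$ and Lemma \ref{lem_sel}, every selection satisfies
$$ \EE \| v \|_*^\beta = \langle \EE v^{\otimes \beta}, M \rangle \geq |M|^2 \geq b^{-5 \beta}. $$
Consequently, the probability that $\theta_t$ has a heavy direction $v$ with $\| v \|_* < b^{-5}$ is less than $1/10$.
Otherwise, conditioning on this event would give a selection violating the last inequality.
(The conditions on $v$ are open, so $v$ may be picked measurably from a countable dense set.)

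Let $\cG$ consist of those $y$ for which $\theta = t y$ has no such direction and $\| A(t,\theta) \|_{op} \leq 2$.
Since $\theta_t / t$ has law $\nu$, we have $\nu(\cG) \geq 0.85$ by (\ref{eq_cov}).
Let $y \in \cG$ and $u \in U$. If $|u| \leq c$ then $\Lambda_y(u) \leq 1$, as the conditional covariance is at most $2 \cdot \id$.
If $|u| > c$ then $v = u/|u|$ satisfies $\| v \|_* < b^{-5}$, so it is not heavy.
Given $y$, the centered log-concave variable $\zeta = \langle v, X - \EE_y X \rangle$ then satisfies
$\PP(\zeta > 5b) \leq e^{-b^2}$, while $\PP(\zeta > 0) \geq 1/e$.
Its tail function is log-concave, so $\PP(\zeta > r) \leq e^{-br/6}$ for $r \geq 5b$.
As $|u| \leq b/10$, we obtain $\EE e^{|u| \zeta} \leq e^{b^2/2} + 2 \leq e^{b^2}$. This proves (ii).
\end{proof}

We now translate the proposition into statements on $\nu$. A direct computation shows that
\begin{equation} \label{eq_breg}
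D_y(z) := V(y + z) - V(y) - \langle \nabla V(y), z \rangle = \frac{|z|^2}{2 s_0} - \Lambda_y(z / s_0).
\end{equation}
The function $D_y$ is convex and non-negative. For any probability measure $\nu'$ there is a coupling
$(Y,Y')$ of $\nu$ and $\nu'$ such that $\EE D_Y(Y' - Y)$ is at most the relative entropy of $\nu'$ with respect to $\nu$,
see Cordero-Erausquin \cite[Proposition 1.1]{CE}. Taking $\nu' = \nu(\cdot \, | E)$ we see that
\begin{equation} \label{eq_transport}
\nu(\cA) \geq 1/2 \quad \text{and} \quad \inf_{y \in \cA, \, y' \in E} D_y(y' - y) \geq 2d
\qquad \Longrightarrow \qquad \nu(E) \leq e^{-d}.
\end{equation}
The first corollary is in the spirit of Talagrand's two-level concentration inequality for the
exponential measure \cite{tal}.

\begin{corollary} \label{cor_conc}
If $\cA \subseteq \cG$ is a Borel set with $\nu(\cA) \geq 1/2$, then for any $d \geq s_0$,
$$ \nu \Big( \cA + 3 \big( \sqrt{s_0 d} + 20 d / b \big) B^n + 6 b^6 d \, T \Big) \geq 1 - e^{-d}. $$
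\end{corollary}

\begin{proof}
Let $y \in \cG$ and $u \in U/2$. By (\ref{eq_breg}),
$$ D_y(z) - \langle u, z \rangle + \frac{s_0 |u|^2}{2} = \frac{|z - s_0 u|^2}{2 s_0} - \Lambda_y(z/s_0). $$
On the ball $|z - s_0 u| \leq s_0 b^{-6}/2$ we have $z / s_0 \in U$, so this convex function of $z$ is at least $-b^2$ there.
It is non-positive at the center and positive on the boundary, as $s_0 b^{-12} / 8 > b^2$.
Hence it is at least $-b^2$ in all of $\RR^n$.

Suppose now that $D_y(z) \leq 2d$. Then $\langle u, z \rangle \leq 3d$ whenever
$|u| \leq \min \{ b/20, \sqrt{d/s_0} \}$ and $\| u \|_* \leq b^{-6}/2$.
By polarity, $z \in 3 (\sqrt{s_0 d} + 20 d/b) B^n + 6 b^6 d \, T$. It remains to apply (\ref{eq_transport}).
\end{proof}

Set $K_0 = \{ y \, ; \, \| y \|_* \leq b^{-6} s_0 / 4 \}$. By Proposition \ref{prop_struct}(i), $\nu(K_0) \geq 1 - 8/b$.
The second corollary shows that restricting to $K_0$ gains a factor $b^2$ in the exponent of (\ref{eq_cov}).

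\begin{corollary} \label{cor_curv}
There is a set $E \subseteq K_0$ with $\nu(E) \leq e^{-c b^2 s_0}$ such that
$\nabla^2 V \geq \id / (2 s_0)$ on $K_0 \setminus E$.
\end{corollary}

\begin{proof}
Let $y \in \cA := \cG \cap K_0$, and let $y' \in K_0$ satisfy $|y' - y| \leq b s_0 / 20$.
Then $u = (y' - y)/s_0 \in U/2$. Let $|w| = b^{-6}/2$, so that $u \pm w \in U$.
If $Z, Z'$ are independent samples from the conditional law of $X$ at $y'$, then
$$ \EE \cosh \langle w, Z - Z' \rangle = e^{\Lambda_y(u + w) + \Lambda_y(u - w) - 2 \Lambda_y(u)} \leq e^{2 b^2}. $$
Since $r \mapsto \cosh \sqrt{r}$ is convex, $\cov_{y'}(X) \leq C b^{16} \cdot \id \leq (s_0/2) \id$.
By (\ref{eq_grad}), $\nabla^2 V(y') \geq \id / (2s_0)$.

Let $E$ be the set of points of $K_0$ at distance at least $b s_0 / 20$ from $\cA$.
For $y \in \cA$ and $y' \in E$, the Hessian bound holds along the initial part of the segment $[y,y']$ of length $b s_0/20$.
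Thus $D_y(y' - y) \geq c b^2 s_0$, and (\ref{eq_transport}) applies.
\end{proof}

\section{Approximation on a convex set of large measure} \label{sec_local}

In this section we prove Proposition \ref{prop_local}. Let $\pi = \nu(\cdot \, | K_0)$, a log-concave measure,
let $\pi_r = \pi * \gamma_r$, and set $M = J^5$. For a uniformly log-concave measure, $\log \| Q_r h \|_2$ is
convex in logarithmic time. This is the mechanism behind the Gaussian rate in \cite[Theorem 40]{score}.
The next lemma adapts it to a curvature bound that fails on a small set.

\begin{lemma} \label{lem_gauss}
For any $g$ with $\| g \|_\infty \leq 1$ there exists $\tilde g$ with $\| \tilde g \|_\infty \leq M^{6k}$ and
$$ \| P_{(\alpha - 1) S} \, g - P_{(M-1) S} \, \tilde g \|_{L^{4/3}(\pi_S)} \leq \alpha^{-k/2}. $$
\end{lemma}

\begin{proof}
Let $\| h \|_{L^4(\pi_S)} = 1$. For $r \geq S$ let $h_r \in L^4(\pi_r)$ be its evolution from time $S$ to time $r$.
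By the Hahn-Banach theorem, it suffices to prove that
\begin{equation} \label{eq_goal}
\| h_{\alpha S} \|_2 \leq \alpha^{-k/2} + M^{6k} \| h_{MS} \|_1.
\end{equation}
Set $N(r) = \| h_r \|_2^2 \leq 1$. H\"older's inequality gives $N(r) \leq \| h_r \|_1^{2/3}$.
Thus (\ref{eq_goal}) will follow once we show that $N(\alpha S) \geq \alpha^{-k}$ implies $N(MS) \geq M^{-4k}$.

Let $Y$ have law $\pi$, let $E$ be as in Corollary \ref{cor_curv}, and let $\eta_r(y)$ be the probability that $Y \in E$
given $Y + \sqrt{r} G = y$. By the Brascamp-Lieb inequality \cite{BL}, the conditional covariance of $Y$ is at most
$$ \Big( (1 - \eta_r) \frac{2 s_0 r}{r + 2 s_0} + \eta_r \, r \Big) \id. $$
By (\ref{eq_grad}), the Hessian of the potential of $\pi_r$ is at least $(1 - \eta_r) \id / (r + 2 s_0)$.
Again by (\ref{eq_grad}), and by the Cauchy-Schwarz inequality,
$$ \int \eta_r |\nabla h_r|^2 d \pi_r \leq \frac{\pi(E)^{1/2} \| h \|_4^2}{r - S} \leq \frac{e^{-cJk}}{r - S}. $$
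Let $\Omega(r) = -(r + 2 s_0) (\log N)'(r)$. It now follows from (\ref{eq_ray}) that
\begin{equation} \label{eq_omega}
\Omega'(r) \leq \frac{e^{-cJk}}{(r - S) N(r)}.
\end{equation}
Assume that $N(\alpha S) \geq \alpha^{-k}$. Since $\int_{2S}^{\alpha S} dr / (r + 2s_0) \geq (\log \alpha)/2$,
there is $r_1 \in [2S, \alpha S]$ with $\Omega(r_1) \leq 2k$. Also $N(r_1) \geq \alpha^{-k}$.
For $r \in [r_1, MS]$, as long as $N \geq M^{-5k}$, inequality (\ref{eq_omega}) gives
$\Omega(r) \leq 2k + e^{-cJk} M^{5k} \log M \leq 3k$, and therefore
$N(r) \geq \alpha^{-k} M^{-3k} \geq M^{-4k}$. By continuity this bound holds up to $r = MS$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_local}]
Let $\tilde g$ be as in Lemma \ref{lem_gauss}, and set
$$ w = P_{(\alpha - 1)S} \, g - P_{(M-1)S} \, \tilde g, \qquad F = P_{s_0 + \alpha S} \, g, \qquad \tilde F = P_{s_0 + MS} \, \tilde g. $$
Then $F - \tilde F = P_{s_0} P_S w$. By Markov's inequality, the set
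$$ \cA = \{ y \in \cG \cap K_0 \, ; \, P_S |w|^{4/3}(y) \leq 10 \alpha^{-2k/3} \} $$
satisfies $\nu(\cA) \geq 1/2$. By (\ref{eq_harnack}), for all $y \in \RR^n$,
\begin{equation} \label{eq_w}
|P_S w(y)| \leq 6 \alpha^{-k/2} \exp \big( 3 \, \dist(y, \cA)^2 / (2S) \big).
\end{equation}
Apply Corollary \ref{cor_conc} with $d = 10^{-3} bR$. It shows that $\cA' = \cA + R B^n + b^7 R \, T$ has
$\nu$-measure at least $1 - e^{-d}$. We claim that
\begin{equation} \label{eq_near}
y \in \cA' \quad \text{and} \quad \| y \|_\# \leq 2R \qquad \Longrightarrow \qquad \dist(y, \cA) \leq 5R.
\end{equation}
Write $y = y_0 + z_1 + z_2$ according to the three summands of $\cA'$. As $y_0 \in K_0$ we have
$\| y_0 \|_\# \leq R$, and so $\| z_2 \|_\# \leq 4R$. If $|z_2| \geq R$, then $z_2 / |z_2| \in B^n \cap b^7 T$,
whence $|z_2| = \| z_2 \|_\#$. In either case $|z_2| \leq 4R$, and (\ref{eq_near}) follows.

Outside a set of $\mu$-measure $4 e^{-d}$, every $x \in K$ satisfies $\PP(x + \sqrt{s_0} G \in \cA') \geq 3/4$.
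For such $x$, by (\ref{eq_sharp}) and (\ref{eq_near}), the median of $\dist(x + \sqrt{s_0} G, \cA)$ is at most $5R$.
Gaussian concentration, (\ref{eq_w}) and the relations $S = J s_0$ and $R^2 = kS$ now yield
$$ |F(x) - \tilde F(x)| \leq 12 \alpha^{-k/2} e^{75 k} = 12 e^{-5k}. $$
Next, by (\ref{eq_taylor}) with $l = 28k$, there is a polynomial $p$ with $\deg p \leq 28k$ and
$$ \| \tilde F - p \|_{L^2(\mu)} \leq (C J^2 / M)^{14k} M^{6k} \leq M^{-k}. $$
Consequently $|F - p| \leq e^{-2k}$ on $K$, outside a set of measure $4 e^{-d} + M^{-k} \leq 2 M^{-k}$.
Since $|F| \leq 1$ and $\mu(K) \geq 1 - 1/b$, the median of $|p|$ is at most $2$. By (\ref{eq_remez}), $\| p \|_4 \leq e^{Ck}$.
Finally, as $J$ is large,
$$ \| (F - p) 1_K \|_2 \leq e^{-2k} + (1 + e^{Ck}) (2 M^{-k})^{1/4} \leq e^{-k}. $$
\end{proof}

\section{A polynomial cutoff} \label{sec_cut}

In this section we prove Proposition \ref{prop_cut}. We first build a cutoff function $\chi$ whose polynomial
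approximations converge exponentially fast, and then raise it to a power of order $J$.
This requires control of high moments of $\chi$, whereas Lemma \ref{lem_band} provides only $L^2$ bounds.
We therefore apply that lemma to a measure which is much wider than $\nu$ in the directions of $T$.
With $\| z \|_T = \inf \{ r \geq 0 \, ; \, z \in r T \} \in [0, \infty]$, define the even, log-concave function
$$ \omega(x) = \sup_{z \in \RR^n} \gamma_{s_0}(x - z) \exp( -2 b^{-7} \| z \|_T ) \geq \gamma_{s_0}(x). $$
The standard bound for the Wills functional (see Vitale \cite{vitale}) states that for a compact set $Z \subseteq \RR^n$,
$$ \EE \exp \sup_{z \in Z} \big( \langle z, G \rangle - |z|^2/2 \big) \leq \exp \EE \sup_{z \in Z} \langle z, G \rangle. $$
By Proposition \ref{prop_struct}(i), it gives $\int \sup_{z \in rT} \gamma_{s_0}(x - z) dx \leq \exp(r b^{-7})$.
Splitting according to the integer part of $2 b^{-7} \| z \|_T$, we get
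$\int \omega \leq \sum_{i \geq 0} e^{-i} e^{(i+1)/2} \leq 5$.
Let $\tilde \nu = (\nu * \omega) / \int \omega$, a log-concave probability measure, and let $\tilde \nu_s = \tilde \nu * \gamma_s$.

\begin{lemma} \label{lem_tail}
Let $s \geq R$ and $1/b \leq \rho \leq 1$. If $\| g \|_{L^2(\tilde \nu_s)} \leq 1$ then
$$ \nu \big( |P_{s_0 + s} \, g| > e^{C \rho s} \big) \leq e^{-\rho b s}. $$
\end{lemma}

\begin{proof}
The function $\Phi = P_s(g^2) * \omega$ satisfies $\int \Phi d \nu \leq 5$. Hence $\cA = \cG \cap \{ \Phi \leq 20 \}$
has $\nu$-measure at least $1/2$. Apply Corollary \ref{cor_conc} with $d = \rho b s$. Outside a set of measure $e^{-d}$
we may write $y = y_0 + z_1 + z_2$, where $y_0 \in \cA$,
$$ |z_1|^2 / s \leq C (\rho b s_0 + \rho^2 s) \leq C' \rho s \qquad \text{and} \qquad 2 b^{-7} \| z_2 \|_T \leq 12 \rho s. $$
By (\ref{eq_harnack}) and the definition of $\omega$,
$$ |P_{s_0 + s} \, g(y)|^2 \leq e^{|z_1|^2/s} P_{s_0 + s}(g^2)(y_0 + z_2)
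\leq e^{|z_1|^2/s + 2 b^{-7} \| z_2 \|_T} \Phi(y_0) \leq 20 e^{C \rho s}. $$
The lemma follows, since $\rho s \geq 1$.
\end{proof}

Let $g$ be the indicator function of $K/2$, and set $\chi_0 = P_{2 s_0 + 2R} \, g$, which takes values in $[0,1]$.
By (\ref{eq_sharp}) and Gaussian concentration,
\begin{equation} \label{eq_chi0}
\chi_0 \geq 1 - e^{-cR} \ \text{ on } K/4, \qquad \chi_0 \leq e^{-cR} \ \text{ outside } K.
\end{equation}

\begin{lemma} \label{lem_chi}
There is a function $\chi$ with $\| \chi - \chi_0 \|_{L^{cb}(\mu)} \leq e^{-cR}$ such that for every integer $l \geq R$
there is a polynomial $p_l$ with $\deg p_l \leq l$ and $\| \chi - p_l \|_{L^8(\mu)} \leq e^{-l}$.
\end{lemma}

\begin{proof}
Let $C_3$ be a large universal constant, chosen below, and let $\lambda = 1/(20 C_3)$.
Apply Lemma \ref{lem_band} to the measure $\tilde \nu_R$, with $r = R$. We obtain $F$ such that for $s = R, 2R, 4R, \ldots$,
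$$ \| F - P_R g \|_{L^2(\tilde \nu_R)} \leq e^{-\lambda R}, \qquad F = P_s g_s, \qquad
\| g_s \|_{L^2(\tilde \nu_{R + s})} \leq e^{10 \lambda s}. $$
Define $\chi = P_{2 s_0 + R} F$.

We begin with the polynomial approximation. We have $\chi = P_s (P_{2 s_0 + R} \, g_s)$, and since
$\mu_{2 s_0} \leq 5 \tilde \nu$, the norm of $P_{2s_0 + R} \, g_s$ in $L^2(\mu_s)$ is at most $3 e^{10 \lambda s}$.
Given $l \geq R$, choose an admissible $s \in [C_3 l, 2 C_3 l]$. Then (\ref{eq_taylor}) gives
$E_l(\chi) \leq 3 (e^2 C / C_3)^{l/2}$. Let $p_l$ be the best approximation to $\chi$ in $L^2(\mu)$ of degree at most $l$.
By (\ref{eq_remez}), $\| p_{l+1} - p_l \|_8 \leq (C' / C_3)^{l/2}$.
For large $C_3$, summation yields $\| \chi - p_l \|_8 \leq e^{-l}$.

Next, $\chi - \chi_0 = P_{s_0} H$ with $H = P_{s_0 + R} (F - P_R g)$, so it suffices to bound $H$ in $L^{cb}(\nu)$.
Lemma \ref{lem_tail}, with $\rho$ a small multiple of $\lambda$, gives
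\begin{equation} \label{eq_H}
\nu ( |H| > e^{-\lambda R / 2} ) \leq e^{-c_1 b R}.
\end{equation}
Moreover $|H| \leq |P_{s_0 + R + s} \, g_s| + 1$. Lemma \ref{lem_tail} with $\rho = 1$ thus gives
$\nu(|H| > e^{Cs}) \leq e^{-bs}$ for $s = R, 2R, 4R, \ldots$, and hence $\| H \|_{c_2 b} \leq e^{C' R}$.
Together with (\ref{eq_H}), this shows that for $1 \leq r \leq c_2 b / 2$,
$$ \| H \|_r \leq e^{-\lambda R/2} + e^{C'R} e^{-c_1 b R / (2r)}. $$
It remains to take $r = cb$ with $c$ small enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_cut}]
All norms are taken with respect to $\mu$. By Lemma \ref{lem_chi}, Markov's inequality and (\ref{eq_chi0}),
there is a set $Z$ with $\mu(Z) \geq 1 - e^{-cJk}$ such that
$$ |\chi| \leq 1 + e^{-c_3 R} \text{ on } Z, \qquad |\chi| \leq e^{-c_3 R} \text{ on } Z \setminus K, \qquad
|\chi - 1| \leq e^{-c_3 R} \text{ on } Z \cap (K/4). $$
Let $j = \lceil 2 C_1 J / c_3 \rceil$ and $\psi = \chi^j 1_{Z \cap K}$.
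As $b = J^2$, for large $J$ we have $\| \chi \|_{16 j} \leq 2$ and $|\psi| \leq 2$.
By (\ref{eq_sharp}) and the exponential concentration implied by (\ref{eq_kls}), $\mu(K/4) \geq 1 - e^{-cR}$.
Therefore $\| 1 - \psi \|_2 \leq e^{-c'R}$, and
\begin{equation} \label{eq_psi}
\| \chi^j - \psi \|_4 \leq e^{-c_3 R j} + 2^j e^{-cJk/8} \leq 2 e^{-2 C_1 k}.
\end{equation}

We approximate the $j$ factors of $\chi^j$ by polynomials of rapidly increasing degrees.
Let $D$ be a large integer depending only on $C_1$. Set $l_i = D^i k$, $q_0 = 1$ and $q_i = p_{l_1} \cdots p_{l_i}$,
so that $\deg q_i \leq 2 l_i$. We show by induction on $r \leq j$ that
\begin{equation} \label{eq_prod}
\| \chi^r - q_r \|_4 \leq e^{-2 C_1 k}.
\end{equation}
For $i \leq r$, the induction hypothesis gives $\| q_{i-1} \|_4 \leq 2^{j}$, and then
$\| q_{i-1} \|_{16} \leq C^{l_{i-1}} 2^j$ by (\ref{eq_remez}). We use the identity
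$\chi^r - q_r = \sum_{i=1}^r q_{i-1} (\chi - p_{l_i}) \chi^{r-i}$ and H\"older's inequality. Since $j \leq k$,
$$ \| \chi^r - q_r \|_4 \leq \sum_{i=1}^r \| q_{i-1} \|_{16} \, \| \chi - p_{l_i} \|_8 \, \| \chi^{r-i} \|_{16}
\leq \sum_{i=1}^r C^{l_{i-1}} 4^j e^{-D l_{i-1}} \leq e^{-2 C_1 k}, $$
provided that $D$ is large enough. This proves (\ref{eq_prod}).
The polynomial $q = q_j$ has degree at most $2 D^j k \leq e^{C_2 J} k$, and by (\ref{eq_psi}) and (\ref{eq_prod}) it
satisfies $\| q - \psi \|_4 \leq e^{-C_1 k}$.
\end{proof}

\section{Proofs of the theorems} \label{sec_proof}

\begin{proof}[Proof of Theorem \ref{thm_sob}]
When $m \leq C \log n$ the theorem follows from (\ref{eq_kls}). We may thus assume that $m / \log n$ is large,
and that $\| f \|_\infty = 1$. Let $\ell = \lceil \sqrt{m \log n} \rceil \geq \log n$, and let $J$ be chosen below.

Apply Proposition \ref{prop_heat} with $s = s_0 + \alpha S \leq 2 \alpha S$ and $\eps = \sqrt{40 \alpha} / J$.
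It provides $F = P_s g$ with $\| f - F \|_2 \leq \eps \| \nabla f \|_2$ and $\| g \|_\infty \leq e^{k/2}$.
By Proposition \ref{prop_local}, there is a polynomial $p$ with $\deg p \leq 28k$ such that
$$ \| (F - p) 1_K \|_2 \leq e^{-k/2}, \qquad \| p \|_4 \leq e^{C_0 k}. $$
Let $q$ and $\psi$ be given by Proposition \ref{prop_cut} with $C_1 = C_0 + 1$. Then
$$ f - pq = f (1 - \psi) + (f - F) \psi + (F - p) \psi + p (\psi - q), $$
and consequently
$$ \| f - pq \|_2 \leq e^{-cR} + 2 \eps \| \nabla f \|_2 + 2 e^{-k/2} + e^{-k} \leq \frac{C}{J} \| \nabla f \|_2 + e^{-2 \ell}. $$
Note that $2 \ell \geq \sqrt{m}$. By (\ref{eq_param}), the degree of $pq$ is at most $e^{C_4 J} \ell$ for a universal constant $C_4$.
Choose $J = \lfloor C_4^{-1} \log(m / \ell) \rfloor$. Then $\deg (pq) \leq m$ and $J \geq c \log(m / \log n)$.
In particular $J$ is as large as required, and the theorem follows.
\end{proof}

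\begin{proof}[Proof of Theorem \ref{thm_main}]
Let $f$ be $1$-Lipschitz with mean zero. By exponential concentration, truncating $f$ at the levels $\pm \sqrt{m}$
changes it by at most $C e^{-c \sqrt{m}}$ in $L^2(\mu)$. The upper bound follows by applying Theorem \ref{thm_sob} to the truncation.

For the lower bound we may assume that $m \geq 2$. Let $\sigma$ be the probability measure on $\RR$ with density
$w(x) = 1/(2 \cosh(\pi x / 2))$. It is log-concave with Laplace transform $1 / \cos u$, so
$\mu = \sigma^{\otimes n}$ is isotropic. Define the Meixner-Pollaczek polynomials $p_i$, of degree $i$, by
$$ \Gamma(x,z) = \frac{e^{x \arctan z}}{\sqrt{1 + z^2}} = \sum_{i \geq 0} p_i(x) z^i \qquad (|z| < 1). $$
They are orthonormal in $L^2(\sigma)$, because $\int \Gamma(x,z) \Gamma(x,z') d \sigma(x) = 1/(1 - z z')$ for small $z,z'$.
Let $z = (1 - 1/m) e^{i \phi}$ and $v = 1 + m |\cos \phi|$. Then $|1 + z^2| \geq c v / m$ and
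$$ 2 \, \mathrm{Re} \arctan z = \arctan \frac{2 \, \mathrm{Re} \, z}{1 - |z|^2} \leq \arctan (v - 1) \leq \frac{\pi}{2} - \frac{1}{v}. $$
By Parseval's identity on this circle, for $x \geq 1$,
\begin{equation} \label{eq_christ}
w(x) \sum_{i \leq m} p_i(x)^2 \leq C \int_0^{2\pi} \frac{m e^{-x/v}}{v} d \phi
\leq C \int_0^{2 \pi} \frac{m \, d \phi}{x + v} \leq C' \log (2 + m/x).
\end{equation}
Set $a = (2/\pi) \log (10 n)$ and $I = [a, a+1]$, so that $c/n \leq w \leq 1/(10n)$ on $I$.
Divide $I$ into $N$ equal intervals, and let $\vphi_1, \ldots, \vphi_N$ be the tent functions of slope $\pm 1$ supported on them.
Let $\Pi$ be the orthogonal projection in $L^2(\sigma)$ onto the polynomials of degree at most $m$.
By (\ref{eq_christ}) and the Cauchy-Schwarz inequality, $\| \Pi \vphi_i \|_2 \leq \| \vphi_i \|_2 / 4$ for
$N = \lceil C \log(2 + m / \log n) \rceil$. Averaging over signs, we find $\vphi = \sum_i \pm \vphi_i$ with
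$$ \| \Pi \vphi \|_2 \leq \| \vphi \|_2 / 4, \qquad \| \vphi \|_2^2 \geq c / (n N^2). $$
Consider the $2$-Lipschitz function
$$ f(x) = \max_{i \leq n} \vphi_+(x_i) - \max_{i \leq n} \vphi_-(x_i), $$
where $\vphi_\pm$ are the positive and negative parts of $\vphi$.
With probability at least $9/10$, none of $X_2, \ldots, X_n$ lies in $I$.
Hence $\EE [ f(X) | X_1 ]$ equals a constant plus $\tilde \vphi(X_1)$, where $|\tilde \vphi - \vphi| \leq |\vphi| / 10$.
In particular $\| \tilde \vphi - \Pi \tilde \vphi \|_2 \geq \| \vphi \|_2 / 2$.
If $\deg p \leq m$, then $\EE [ p(X) | X_i ]$ is a polynomial in $X_i$ of degree at most $m$. By independence and the symmetry of $f$,
$$ \| f - p \|_{L^2(\mu)}^2 \geq \sum_{i=1}^n \var \big( \EE [ f(X) - p(X) \, | \, X_i ] \big)
\geq \frac{n}{4} \| \vphi \|_2^2 \geq \frac{c}{N^2}. $$
Thus $\Psi_n(m) \geq c / N$, as required.
\end{proof}

\begin{remark}
The term involving $\| f \|_\infty$ cannot be dropped from Theorem \ref{thm_sob}, even for the measure $\sigma^{\otimes n}$.
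Let $f$ be a tent function of $x_1$, supported on a unit interval that tends to infinity. Then $\| \nabla f \|_2 \leq C \| f \|_2$,
while $E_m(f) / \| f \|_2 \to 1$ for any fixed $m$.
\end{remark}

\begin{remark}
The upper bound in Theorem \ref{thm_main} holds a fortiori in $L^r(\mu)$ for $r < 2$.
We do not know whether it holds for $r > 2$ with a constant depending on $r$.
The main missing step is an $L^r$ version of Proposition \ref{prop_heat}.
\end{remark}

\end{document}
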